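# RADIUS CONDITIONS AND SHARP COMPLEXITY BOUNDS FOR A $T_k$-BASED NONMONOTONE TRUST-REGION ALGORITHM IN UNCONSTRAINED MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Ren, Singh and Köbis recently proposed a multiobjective trust-region algorithm that uses a $T_k$-type nonmonotone reference value and backtracks along rejected steps. This paper studies that algorithm when the radii $\Delta_k$ are chosen by any rule. The objectives are twice continuously differentiable, the nonmonotone weights stay away from one, and backtracking tests all objectives together. We prove that every accumulation point is Pareto critical if the radii are bounded and nonsummable, or follow the original update. No assumption on level sets, step lengths or correction terms is needed. Suppose further that one objective is bounded below and that the Hessians are bounded and $\nu$-Hölder, $0\le\nu\le1$, and put $q=(2+\nu)/(1+\nu)$. For prescribed radii bounded away from zero, criticality of all accumulation points is guaranteed exactly when the radii are bounded. For such radii, the criticality measure is guaranteed to have lower limit zero exactly when $\sum_k\Delta_k^{-q}=\infty$. If the radius is kept after a rejection, as in the published steps, the worst-case number of iterations for accuracy $\varepsilon$ is $\Theta(\varepsilon^{-2q})$. Contracting the radius reduces it to $\Theta(\varepsilon^{-2})$.

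**Keywords.** Global convergence; Multiobjective optimization; Nonmonotone strategy; Trust-region methods; Worst-case complexity.

**2020 MSC.** 90C29, 90C30, 90C60.

## 1. INTRODUCTION

This paper concerns the problem $\min_{x\in\mathbb R^n}F(x)$, where $F=(F_1,\dots,F_m)^\top$ has twice continuously differentiable, possibly nonconvex, components. A local method for this problem aims at a Pareto critical point, where no direction decreases all objectives to first order.

Such points can be computed without fixing weights for the objectives. Fliege and Svaiter [7] developed a steepest descent method, and a Newton method followed in [6]. Carrizo et al. [2] treated nonconvex problems by trust regions. Accuracy $\varepsilon$ is reached in $O(\varepsilon^{-2})$ iterations by gradient and trust-region methods [8, 12], and in $O(\varepsilon^{-3/2})$ iterations by cubic regularization when the Hessians are Lipschitz [11].

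Two devices are often used to avoid wasting trial steps. The first is nonmonotone acceptance [13, 23], studied for several objectives in [10, 16, 20]. Its $T_k$ form, an average of recent values, comes from Ahookhosh and Ghaderi [1]. The second is a line search along a rejected step, as in Nocedal and Yuan [18] and Gertz [9]. Peng et al. [19] combined the two. Their Theorem 4.1 states that all accumulation points are Pareto critical under five assumptions: a bounded extended level set, bounded derivatives on that set, step lengths bounded away from zero, weights bounded away from one, and a summable correction sequence.

**Motivations and contributions.** The assumptions of [19] on step lengths and corrections concern the run itself, so they cannot be checked in advance. The role of the radius is also unclear. Trust-region theory relies on adapting the radius to the quality of the steps, both in the classical setting [4, 21] and in the hybrid methods [9, 18]. The published steps of [19], however, never reduce it. At the other extreme, Newton's method with a line search and no bound on the step can fail [14, 15]. We therefore leave the radii free and ask what is required of them.

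The following results assume weights bounded away from one and a joint backtracking test (see Remark 3.1).

- We remove the other four assumptions of [19], as well as lower boundedness of the objectives. All accumulation points are Pareto critical under the original update and for any bounded, nonsummable radii. A Cauchy-type approximate solution of the subproblem suffices (Theorem 4.1).
- For bounded $\nu$-Hölder Hessians and one objective bounded below, we prove a complexity inequality that holds for every radius sequence (Theorem 4.2). For radii bounded away from zero, it is attained up to constants (Theorem 5.1).
- In that class, the algorithm with the published radius update needs $\Theta(\varepsilon^{-4})$ iterations in the worst case for $\nu=0$, and $\Theta(\varepsilon^{-3})$ for $\nu=1$. With contraction it needs $\Theta(\varepsilon^{-2})$. We also obtain necessary and sufficient convergence conditions on prescribed radii that are bounded above, or bounded away from zero (Corollary 5.1).

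To our knowledge, the growth threshold for the radii and the matching complexity bounds without contraction are new even for $m=1$. We do not claim a better order than those known for other algorithms [8, 11, 12].

Several tools have precedents. For $\nu=0$, our basic inequality is of Zoutendijk type [17, Theorem 3.2]. Third-order error terms are used to bound line-search steps in [22]. Criticality without bounded iterates is known for averaged nonmonotone proximal gradient methods [5]. Building slow examples by interpolation is an idea of Cartis et al. [3].

Section 2 fixes the notation, and Section 3 states the algorithm. Section 4 proves convergence and the upper bounds. Section 5 constructs the worst-case examples, and Section 6 concludes.

## 2. PRELIMINARIES

The following notation is used:

- $\|\cdot\|$ is the Euclidean norm or the induced matrix norm;
- $\mathbb B(x,r)$ is the closed ball with center $x$ and radius $r$;
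- $a_+=\max\{a,0\}$.

We consider
$$\min_{x\in\mathbb R^n}F(x),\qquad F_i\in C^2(\mathbb R^n),\quad i=1,\dots,m.\tag{2.1}$$

**Definition 2.1.** [7] A point $x$ is *Pareto critical* for (2.1) if no $d\in\mathbb R^n$ satisfies $\nabla F_i(x)^\top d<0$ for every $i$.

**Definition 2.2.** The *criticality measure* is
$$\omega(x)=\max_{\|v\|\le1}\ \min_{1\le i\le m}\big(-\nabla F_i(x)^\top v\big).$$

The function $\omega$ is continuous and nonnegative, and it vanishes exactly at Pareto critical points. If all objectives equal $f$, then $\omega=\|\nabla f\|$. Accuracy $\varepsilon$ means $\omega(x)<\varepsilon$.

## 3. NONMONOTONE TRUST-REGION ALGORITHM WITH FREE RADII

At an iterate $x_k$, write $\omega_k=\omega(x_k)$, $\beta_k=\max_i\|\nabla^2F_i(x_k)\|$ and
$$m_k^i(d)=\nabla F_i(x_k)^\top d+\tfrac12d^\top\nabla^2F_i(x_k)d.$$
The subproblem of [19], which goes back to [2], is
$$\min_{t,d}\ t\quad\text{subject to}\quad m_k^i(d)\le t,\quad\nabla F_i(x_k)^\top d\le t\quad(i=1,\dots,m),\quad\|d\|\le\Delta_k.\tag{3.1}$$
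This problem is nonconvex in general. We only ask for a feasible pair $(t_k,d_k)$ such that
$$t_k\le-\frac\kappa2\,\omega_k\min\{\Delta_k,\ \omega_k/\beta_k\},\tag{3.2}$$
where $\kappa\in(0,1]$ is fixed and $\omega_k/0=\infty$.

Exact solutions satisfy (3.2) with $\kappa=1$. Indeed, let $v$ attain the maximum defining $\omega_k>0$, and put $s=\min\{\Delta_k,\omega_k/\beta_k\}$. Then $m_k^i(sv)\le-s\omega_k+\beta_ks^2/2\le-s\omega_k/2$, so the pair $(-s\omega_k/2,\,sv)$ is feasible.

### 3.1. Reference values and step acceptance

Fix an integer $N\ge0$ and weights $\eta_k\in[0,1)$. For $k<N$, the reference value $T_k^i$ is the maximum of $F_i(x_j)$ over a window of indices $0\le j\le k$ containing $k$. For $k\ge N$, it is $T_k^i=\max\{\bar T_k^i,F_i(x_k)\}$. Here $\bar T_N^i=F_i(x_N)$ and, for $k>N$,
$$\bar T_k^i=(1-\eta_{k-1})F_i(x_k)+\eta_{k-1}\bar T_{k-1}^i+\xi_k\big(F_i(x_{k-N})-F_i(x_{k-N-1})\big),\qquad\xi_k=\prod_{j=k-N-1}^{k-1}\eta_j.\tag{3.3}$$
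In all cases $T_k^i\ge F_i(x_k)$. The trial step is judged by the ratios
$$r_k^i=\frac{T_k^i-F_i(x_k+d_k)}{-m_k^i(d_k)},$$
and the line search uses the test
$$F_i(x_k+\alpha d_k)\le T_k^i+\sigma\alpha\nabla F_i(x_k)^\top d_k\quad\text{for all }i.\tag{3.4}$$

---

**Algorithm 1.** $T_k$-based trust-region algorithm with free radii

**Step 1 (Initialization).** Choose $x_0$, $\Delta_0>0$, $\mu_1,\zeta\in(0,1)$, $\sigma\in(0,\frac12)$, $\kappa\in(0,1]$, $N$ and $\{\eta_k\}$. Set $k=0$.

**Step 2 (Trial step).** If $\omega_k=0$, stop. Otherwise find a feasible pair $(t_k,d_k)$ of (3.1) satisfying (3.2).

**Step 3 (Step length).** If $r_k^i\ge\mu_1$ for all $i$, call the iteration *successful* and set $\alpha_k=1$. Otherwise let $\alpha_k$ be the largest $\alpha\in\{1,\zeta,\zeta^2,\dots\}$ satisfying (3.4).

**Step 4 (Update).** Set $x_{k+1}=x_k+\alpha_kd_k$, choose any $\Delta_{k+1}>0$, increase $k$ by one, and go to Step 2.

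---

The radius update of [19] uses constants $\mu_2\in(\mu_1,1)$, $0<\gamma_1<1<\gamma_2$ and $\Delta_{\max}>\Delta_0$. After a successful iteration, it sets $\Delta_{k+1}=\min\{\gamma_2\Delta_k,\Delta_{\max}\}$ if all ratios are at least $\mu_2$, and $\Delta_{k+1}=\Delta_k$ otherwise. After an unsuccessful iteration, there are two readings:

- **(R1)** $\Delta_{k+1}=\Delta_k$. This follows the published steps, in which the line search skips the radius update.
- **(R2)** $\Delta_{k+1}=\gamma_1\Delta_k$. This is the third case of the published update formula.

We treat both. Radii are called *prescribed* if they are fixed before the problem is given.

**Remark 3.1.** The joint test (3.4) is the one analyzed in [19, Lemma 4.2]. The algorithm statement in [19] instead takes the minimum of $m$ separately computed step lengths, and convergence can fail under that rule.

To see this, take a smooth coercive $F_1:\mathbb R\to\mathbb R$ with $F_1(-\frac12)=2$ and $F_1(1)=-1$, and with $(F_1,F_1',F_1'')$ equal to $(0,-1,0)$ at $0$ and to $(1,1,0)$ at $\frac12$. Let $F_2(x)=F_1(\frac12-x)$. Use (R1) with $N=0$, $\eta_k=0$, $\Delta_0=1$, $\zeta=\frac12$ and $x_0=0$. The trial step $d_0=1$ is rejected, and the separate step lengths are $1$ and $\frac12$. Hence $x_1=\frac12$, and by symmetry $x_2=0$. The iterates cycle between two noncritical points, although all five assumptions of [19] hold.

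## 4. CONVERGENCE ANALYSIS

The first assumption is in force from now on. It is the only one retained from [19].

**Assumption 4.1.** There is $\eta<1$ such that $0\le\eta_k\le\eta$ for all $k$.

The second assumption is needed only for the quantitative results.

**Assumption 4.2.** At least one objective is bounded below. Moreover, there are $L>0$ and $\nu\in[0,1]$ such that, for all $x\ne y$ and all $i$,
$$\|\nabla^2F_i(x)\|\le L,\qquad\|\nabla^2F_i(x)-\nabla^2F_i(y)\|\le2L\|x-y\|^\nu.$$

For $\nu=0$, the second inequality follows from the first. We write
$$q=\frac{2+\nu}{1+\nu}\in\Big[\frac32,2\Big],\qquad D=\min_i\big(F_i(x_0)-\inf F_i\big).$$

We first estimate the progress made by one iteration.

**Lemma 4.1.** *Let $\omega_k>0$. Suppose that, for some $L>0$ and $\nu\in[0,1]$,*
$$\big|F_i(x_k+\alpha d_k)-F_i(x_k)-m_k^i(\alpha d_k)\big|\le L\|\alpha d_k\|^{2+\nu}\quad\text{for all }i\text{ and }\alpha\in[0,1].\tag{4.1}$$
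*Then the following statements hold:*

(1) *The iteration is successful if $L\|d_k\|^{2+\nu}\le(1-\mu_1)|t_k|$.*

(2) *Step 3 is well defined, and*
$$\alpha_k\ge\zeta\min\Big\{\frac14,\ \Big(\frac{|t_k|}{4L\|d_k\|^{2+\nu}}\Big)^{1/(1+\nu)}\Big\}.$$

(3) *$F_i(x_{k+1})\le T_k^i-\delta_k$ for all $i$, where $\delta_k=\min\{\mu_1,\sigma\}\,\alpha_k|t_k|$.*

*Proof.* Put $g_i=\nabla F_i(x_k)$. By (3.2) and feasibility, $t_k<0$, $-m_k^i(d_k)\ge|t_k|$ and $-g_i^\top d_k\ge|t_k|$. Since $T_k^i\ge F_i(x_k)$, inequality (4.1) gives $r_k^i\ge1-L\|d_k\|^{2+\nu}/|t_k|$. This proves (1).

For $\alpha\in[0,1]$,
$$m_k^i(\alpha d_k)=\alpha(1-\alpha)g_i^\top d_k+\alpha^2m_k^i(d_k)\le\alpha(1-\alpha)g_i^\top d_k.$$
Thus (3.4) holds whenever $L\alpha^{1+\nu}\|d_k\|^{2+\nu}\le(1-\alpha-\sigma)|t_k|$. If $\alpha\le\frac14$, then $1-\alpha-\sigma\ge\frac14$. Hence every positive $\alpha$ not exceeding the minimum in (2) passes the test, which proves (2).

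Statement (3) follows from the ratio test in a successful iteration, and from (3.4) otherwise. □

By Taylor's formula, (4.1) holds with $\nu=0$ whenever $L$ bounds the Hessians on the segment $[x_k,x_k+d_k]$. Therefore, Algorithm 1 is always well defined. Under Assumption 4.2, inequality (4.1) also holds with the given $\nu$.

The next two lemmas concern one fixed objective. We write $f_k=F_i(x_k)$ and omit the superscript $i$.

**Lemma 4.2.** *For $k\ge N$, put $\pi_{k,j}=\eta_{k-1}\cdots\eta_{k-j}$ and*
$$W_k=f_k+\sum_{j=1}^N\pi_{k,j}(f_{k-j}-f_{k-j+1}),\qquad M_k=\max_{k-N\le j\le k}f_j.$$
*Then*
$$T_k\le(1-\eta)f_k+\eta M_k+\eta^{k-N}(f_N-W_N)_+.\tag{4.2}$$
*Moreover, for any $k\ge0$, if $f_0\ge f_1\ge\dots\ge f_k$, then $T_k\le f_{(k-N)_+}$.*

*Proof.* For $k>N$, the identity $\pi_{k,j}=\eta_{k-1}\pi_{k-1,j-1}$, with $\pi_{k,0}=1$, gives
$$W_k-f_k=\eta_{k-1}(W_{k-1}-f_k)+\xi_k(f_{k-N}-f_{k-N-1}).$$
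So $W_k$ satisfies recursion (3.3), and
$$\bar T_k=W_k+(f_N-W_N)\prod_{j=N}^{k-1}\eta_j.$$
The numbers $\pi_{k,j}$ are nonincreasing in $j$. Hence $W_k$ is a convex combination of $f_k,\dots,f_{k-N}$ in which $f_k$ has weight at least $1-\eta$. This proves (4.2).

If the values are nonincreasing and $k\ge N$, then $f_N\le W_N$, and so $T_k\le M_k=f_{k-N}$. For $k<N$, the last claim follows from the definition of $T_k$. □

**Lemma 4.3.** *For an infinite run, either $f_k\to-\infty$, or $\{f_k\}$ converges, $\sum_k|f_{k+1}-f_k|<\infty$, and*
$$\sum_k\delta_k\le C_0\big(f_0-\inf_kf_k\big),\tag{4.3}$$
*where $C_0$ depends only on $N$ and $\eta$. Inequality (4.3) also holds for a finite run.*

*Proof.* A finite run can be extended by constant values $f_k$ with $\delta_k=0$, and Lemma 4.1(3) remains valid for the extension. We may thus assume that the run is infinite. Define
$$E_k=(f_N-W_N)_+\sum_{j\ge\max\{k,N\}}\eta^{j-N},\qquad\hat f_k=f_k+E_k,\qquad\hat M_k=\max_{k-N\le j\le k}\hat f_j.$$
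The sequence $\{E_k\}$ is nonincreasing and tends to zero. Lemma 4.1(3) and (4.2) yield
$$\hat f_{k+1}\le(1-\eta)\hat f_k+\eta\hat M_k-\delta_k,\qquad k\ge N.$$
In particular, $\{\hat M_k\}$ is nonincreasing. If it tends to $-\infty$, so does $\{f_k\}$.

Otherwise, let $\hat M_\infty$ be its limit. For $j\ge k\ge N$, we have $\hat M_j\le\hat M_k$, and therefore
$$\hat M_k-\hat f_{j+1}\ge(1-\eta)(\hat M_k-\hat f_j)+\delta_j.$$
Applying this for $j=k,\dots,k+N$ gives
$$\hat M_k-\hat M_{k+N+1}\ge(1-\eta)^{N+1}\big(\hat M_k-\hat f_k+\delta_k\big).$$
Summing over $k$, we obtain
$$\sum_{k\ge N}\big(\hat M_k-\hat f_k+\delta_k\big)\le\frac{N+1}{(1-\eta)^{N+1}}\big(\hat M_N-\hat M_\infty\big).$$
Thus $f_k=\hat M_k-(\hat M_k-\hat f_k)-E_k$ has finite total variation and converges to $\hat M_\infty$.

Put $D'=f_0-\inf_kf_k$. By induction, $f_k\le f_0$ for $k\le N$. Hence $\delta_k\le D'$ for $k<N$, and $f_N-W_N\le D'$. It follows that $\hat M_N-\hat M_\infty\le D'+D'/(1-\eta)$, which proves (4.3). □

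In particular, the correction terms in (3.3) are automatically absolutely summable whenever the run has an accumulation point. We can now prove the convergence theorem.

**Theorem 4.1.** *Suppose that Assumption 4.1 holds, and let $\{x_k\}$ be an infinite sequence generated by Algorithm 1. Then every accumulation point of $\{x_k\}$ is Pareto critical in each of the following cases:*

(1) *$\sup_k\Delta_k<\infty$ and $\sum_k\Delta_k=\infty$;*

(2) *the radii follow (R1) or (R2).*

*Proof.* In both cases, $\bar\Delta=\sup_k\Delta_k$ is finite. Suppose that $x^*$ is a noncritical accumulation point. Then $F_1(x_k)$ does not tend to $-\infty$, so $\sum_k\alpha_k|t_k|<\infty$ by Lemma 4.3.

Choose $r,w>0$ such that $\omega\ge w$ on $\mathbb B(x^*,r)$. Let $L>0$ bound the Hessians on $\mathbb B(x^*,r+\bar\Delta)$. Whenever $x_k\in\mathbb B(x^*,r)$, condition (3.2) and Lemma 4.1(2) with $\nu=0$ give
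$$|t_k|\ge a\Delta_k,\qquad\alpha_k\ge\zeta\min\Big\{\frac14,\frac a{4L\bar\Delta}\Big\},\qquad\text{where }a=\frac{\kappa w}2\min\Big\{1,\frac w{L\bar\Delta}\Big\}.$$
Consequently, the sum of $\Delta_k$ over these indices is finite.

Choose $k_0$ such that $\|x_{k_0}-x^*\|<r/2$ and the part of this sum with $k\ge k_0$ is less than $r/2$. Since $\|x_{k+1}-x_k\|\le\Delta_k$, induction shows that $x_k\in\mathbb B(x^*,r)$ for all $k\ge k_0$. Therefore $\sum_k\Delta_k<\infty$.

This contradicts (1). It also contradicts (R1), under which $\Delta_k\ge\Delta_0$. Under (R2), Lemma 4.1(1) shows that every iteration $k\ge k_0$ with $\Delta_k\le(1-\mu_1)a/L$ is successful. Hence $\Delta_k\ge\min\{\Delta_{k_0},\gamma_1(1-\mu_1)a/L\}$ for $k\ge k_0$, which is again a contradiction. □

The quantitative result places no restriction on the radii.

**Theorem 4.2.** *Suppose that Assumptions 4.1 and 4.2 hold. There is a constant $C$, depending only on $L,\nu,N,\eta,\mu_1,\sigma,\zeta$ and $\kappa$, such that every run of Algorithm 1 satisfies*
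$$\sum_k\min\Big\{|t_k|,\ \Big(\frac{|t_k|}{\|d_k\|}\Big)^q\Big\}\le CD\tag{4.4}$$
*and, for every $\varepsilon\in(0,1]$,*
$$\sum_{k:\ \omega_k\ge\varepsilon}\min\Big\{\varepsilon\Delta_k,\ \varepsilon^2,\ \Big(\frac{\varepsilon^2}{\Delta_k}\Big)^q\Big\}\le CD.\tag{4.5}$$

*Proof.* By Lemma 4.1(2),
$$\alpha_k|t_k|\ge\zeta\min\big\{|t_k|/4,\ (4L)^{-1/(1+\nu)}(|t_k|/\|d_k\|)^q\big\}.$$
Applying Lemma 4.3 to an objective that attains the minimum in $D$ gives (4.4).

If $\omega_k\ge\varepsilon$, then (3.2) and $\|d_k\|\le\Delta_k$ yield
$$|t_k|\ge\frac\kappa2\min\Big\{\varepsilon\Delta_k,\frac{\varepsilon^2}L\Big\},\qquad\frac{|t_k|}{\|d_k\|}\ge\frac\kappa2\min\Big\{\varepsilon,\frac{\varepsilon^2}{L\Delta_k}\Big\}.$$
Since $\varepsilon^q\ge\varepsilon^2$, inequality (4.5) follows from (4.4) after enlarging $C$. □

**Remark 4.1.** Let $m=1$, and let $d_k$ be a Newton step making an angle $\theta_k$ with $-\nabla F_1(x_k)$, with $t_k=m_k^1(d_k)$. Then $|t_k|/\|d_k\|=\frac12\|\nabla F_1(x_k)\|\cos\theta_k$. Zoutendijk's condition involves the square of this quantity. In (4.4), the exponent drops to $3/2$ when the Hessian is Lipschitz.

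**Corollary 4.1.** *Suppose that Assumptions 4.1 and 4.2 hold, and let $\varepsilon\in(0,\frac12]$.*

(1) *If the run is infinite and $\sum_k\min\{\Delta_k,\Delta_k^{-q}\}=\infty$, then $\liminf_k\omega_k=0$.*

(2) *If the radii stay in a fixed interval $[\Delta_{\min},\Delta_{\max}]\subset(0,\infty)$, as under (R1), then at most $O(\varepsilon^{-2q})$ iterations have $\omega_k\ge\varepsilon$. Each of them uses $O(\log(1/\varepsilon))$ evaluations of $F$.*

(3) *Under (R2), accuracy $\varepsilon$ is reached in $O(\varepsilon^{-2})$ iterations.*

(4) *The bound $O(\varepsilon^{-2})$ also holds for the prescribed radii $\Delta_k=(k+1)^{-a}$ with $\frac1{2+\nu}\le a\le\frac12$.*

*Proof.* Each term of (4.5) is at least $\varepsilon^{2q}\min\{\Delta_k,\Delta_k^{-q}\}$. This gives (1) and the iteration count in (2). In the setting of (2), Lemma 4.1(2) bounds $\alpha_k$ below by a constant multiple of $\varepsilon^{2/(1+\nu)}$, which gives the evaluation count.

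For (3) and (4), suppose that $\omega_k\ge\varepsilon$ for all $k<K$.

Under (R2), condition (3.2) and Lemma 4.1(1) with exponent $0$ show that an iteration $k<K$ is successful if $\Delta_k\le(1-\mu_1)\kappa\varepsilon/(2L)$. Hence
$$\Delta_k\ge\underline\Delta:=\min\{\Delta_0,\ \gamma_1(1-\mu_1)\kappa\varepsilon/(2L)\},\qquad k\le K.$$
A successful iteration $k<K$ thus has $\alpha_k|t_k|\ge\kappa\varepsilon\underline\Delta/2$. By (4.3), the number $K_s$ of such iterations is $O(\varepsilon^{-2})$. Finally, $\underline\Delta\le\Delta_K\le\Delta_0\gamma_2^{K_s}\gamma_1^{K-K_s}$ implies $K=O(K_s+\log(1/\varepsilon))$. This proves (3).

For (4), keep in (4.5) only the indices with $K/2\le k+1\le K$. Since $a\le\frac12$ and $aq\ge q-1$, their sum is at least a constant multiple of $\min\{y^{1/2},y,y^q\}$, where $y=K\varepsilon^2$. Hence $y$ is bounded. □

## 5. WORST-CASE EXAMPLES

This section shows that the preceding conditions and exponents are sharp in the sense of Corollary 5.1. The constants of Algorithm 1 are arbitrary but fixed, and (3.1) is solved exactly.

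### 5.1. Common setup

All examples have $F=(f,\dots,f)^\top$, so they apply to every $m$. Suppose that $\nabla^2f(x_k)$ is positive definite and that the Newton step has length at most $\Delta_k$. Then this step is the unique optimal $d$ in (3.1), because the linear constraints are implied by the quadratic ones.

For $\varepsilon,\ell>0$ and a unit vector $e\in\mathbb R^{n-1}$, we will prescribe the derivatives
$$\nabla f=-\begin{pmatrix}\varepsilon\\2\varepsilon^2e/\ell\end{pmatrix},\qquad\nabla^2f=\begin{pmatrix}1&(\varepsilon/\ell)e^\top\\(\varepsilon/\ell)e&2(\varepsilon/\ell)^2I\end{pmatrix}.\tag{5.1}$$
The Hessian is positive definite, since its Schur complement is $(\varepsilon/\ell)^2(2I-ee^\top)$. The Newton step is $d=(0,\ell e)$. Moreover,
$$\|\nabla f\|\ge\varepsilon,\qquad\nabla f^\top d=-2\varepsilon^2,$$
and the predicted decrease is $\varepsilon^2$. As $\sigma<\frac12$, the step $\alpha d$ satisfies (3.4) if it lowers $f$ by at least $\alpha\varepsilon^2$.

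### 5.2. A matching lower bound

**Theorem 5.1.** *Fix $\nu\in[0,1]$ and $\Delta_{\min}>0$. There are constants $L,C,\varepsilon_0>0$ with the following property. Let $\varepsilon\in(0,\varepsilon_0]$ and $K\in\mathbb N\cup\{\infty\}$, and let the numbers $R_k\ge\Delta_{\min}$, $k<K$, satisfy*
$$S:=\sum_{k<K}(\varepsilon^2/R_k)^q<\infty.$$
*Then there are $f\in C^2(\mathbb R^3)$ and $x_0$ such that Assumption 4.2 holds with $L$ and $\nu$, and $D\le C(S+\varepsilon^2)$. Moreover, every run from $x_0$ with $\Delta_k\ge R_k$ for $k<K$ satisfies*
$$\omega_k\ge\varepsilon\quad\text{and}\quad\alpha_k\le C\varepsilon^{2/(1+\nu)}\qquad\text{for all }k<K.$$

*Proof.* The iterates will zigzag across a narrow valley whose walls reject every longer trial step. All implied constants are independent of $\varepsilon$, $K$, $\{R_k\}$ and $k$.

**Part 1. The scales.** Put $b_k=\max\{\varepsilon^2/(k+1),\,(\varepsilon^2/R_k)^{1/(1+\nu)}\}$, omitting the second entry when $k\ge K$. Define $a_k=\sup_{j\ge0}2^{-|k-j|}b_j$. For $\varepsilon\le1$, we have $\sum_ka_k=\infty$ and
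$$\frac12\le\frac{a_{k+1}}{a_k}\le2,\qquad a_k=O(\varepsilon^{2/(1+\nu)})=O(\varepsilon),\qquad\sum_ka_k^{2+\nu}\le2\sum_jb_j^{2+\nu}\le2S+4\varepsilon^4.\tag{5.2}$$
Since $a_k^{2+\nu}=O(\varepsilon^{2q})$ and $2q\ge3$, we can choose $\varepsilon_0\le1$ so that $a_k\le1$ and $5a_k^{2+\nu}\le\zeta\varepsilon^2$.

Write the points of $\mathbb R^3$ as $(w,u,v)$, and set
$$x_k=(0,u_k,(-1)^ka_k),\qquad u_0=0,\qquad u_{k+1}=u_k+a_k+a_{k+1}.$$
Then $x_{k+1}-x_k=(0,s_ke_k)$, where $e_k=(1,(-1)^{k+1})/\sqrt2$ and $s_k=\sqrt2(a_k+a_{k+1})<5a_k$.

Let $\ell_k=s_k\zeta^{-j_k}$ be the largest number of this form, with $j_k$ an integer, that does not exceed $\varepsilon^2/a_k^{1+\nu}$. The choice of $\varepsilon_0$ gives $j_k\ge1$, and
$$\zeta\varepsilon^2/a_k^{1+\nu}<\ell_k\le\varepsilon^2/a_k^{1+\nu}.\tag{5.3}$$
In particular, $\ell_k\le R_k$ for $k<K$.

**Part 2. The function.** Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,\frac13]$ and $\chi=1$ on $[\frac23,\infty)$. Put $A=5/\zeta$ and $B=A(40+2N8^{N+1})$, and define
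$$G(u)=-A\sum_ka_k^{2+\nu}\chi\Big(\frac{u-u_k}{u_{k+1}-u_k}\Big),\qquad V(v)=\frac{|v|^{2+\nu}}{(1+v^2)^{\nu/2}},$$
$$p(w,u,v)=\tfrac12w^2-\varepsilon w+G(u)+BV(v).$$
The function $V$ is $C^2$, and $V''$ is bounded and $\nu$-Hölder. Also, $V^{(j)}(v)=O(|v|^{2+\nu-j})$ for $|v|\le1$ and $j=0,1,2$, and
$$\sqrt2\,V(v)\ge\min\{|v|^{2+\nu},v^2\}.\tag{5.4}$$

Let $Q_k$ be the quadratic polynomial such that, at $x_k$, the function $p+Q_k$ has value $G(u_k)$ and derivatives (5.1) with $\ell=\ell_k$ and $e=e_k$. By (5.2) and (5.3), we have $\varepsilon^2/\ell_k=O(a_k^{1+\nu})$ and $\varepsilon/\ell_k=O(a_k^\nu)$. Since $G$ is constant near $u_k$, the $j$th derivative of $Q_k$ at $x_k$ is $O(a_k^{2+\nu-j})$ for $j=0,1,2$.

Take a smooth function $\psi$ that is supported in the open unit ball and equals one near the origin. With $\varrho=\min\{\frac12,\frac1\zeta-1\}$, define
$$f(x)=p(x)+\sum_kQ_k(x)\,\psi\Big(\frac{x-x_k}{\varrho a_k}\Big).$$
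The balls $\mathbb B(x_k,\varrho a_k)$ are pairwise disjoint and locally finite, so $f\in C^2$.

The $j$th derivative of the $k$th summand is $O(a_k^{2+\nu-j})$ for $0\le j\le3$. Its Hessian therefore changes between two points $x\ne y$ by at most
$$O\big(\min\{a_k^\nu,\ a_k^{\nu-1}\|x-y\|\}\big)=O(\|x-y\|^\nu).$$
At most two summands are involved for each pair $x,y$. The same argument applies to $G''$. Thus the Hessian of $f$ satisfies Assumption 4.2 with a uniform $L$. Finally, $f(x_0)=0$ and $\inf f\ge-\varepsilon^2/2-O(\sum_ka_k^{2+\nu})$, so (5.2) gives the bound on $D$.

**Part 3. The run.** Suppose that the algorithm has generated $x_0,\dots,x_k$, where $k<K$. Its trial step is $d_k=(0,\ell_ke_k)$. The step length $\alpha=\zeta^{j_k}=s_k/\ell_k$ leads to $x_{k+1}$. It satisfies (3.4), because (5.3) gives
$$f(x_k)-f(x_{k+1})=Aa_k^{2+\nu}\ge s_k\varepsilon^2/\ell_k=\alpha\varepsilon^2.\tag{5.5}$$
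Every longer trial point, including $x_k+d_k$, has the form
$$z=x_{k+1}+\tau\,(0,1,(-1)^{k+1}),\qquad\tau\ge(1/\zeta-1)(a_k+a_{k+1}).$$
We check that $z$ lies in none of the balls $\mathbb B(x_j,\varrho a_j)$.

*Case 1: $j\le k$.* The $u$-coordinate of $z$ exceeds $u_{j+1}>u_j+a_j$.

*Case 2: $j=k+1$.* Here $\|z-x_j\|=\sqrt2\,\tau>\varrho a_j$.

*Case 3: $j\ge k+2$.* The affine function $\Lambda(w,u,v)=u-u_{k+1}+a_{k+1}-(-1)^{k+1}v$ vanishes at $z$. We have $\Lambda(x_{k+2})\ge2a_{k+2}$. For $j\ge k+3$, the inequality $u_j-u_{k+1}\ge a_j+2a_{j-1}$ gives $\Lambda(x_j)\ge2a_{j-1}\ge a_j$. Hence $\|z-x_j\|\ge a_j/\sqrt2>\varrho a_j$.

It follows that $f(z)=G(u_{k+1}+\tau)+BV(X)$, where $X=a_{k+1}+\tau$.

Let $J=\{j\ge k:u_j<u_{k+1}+\tau\}$. This set contains $k$ and $k+1$, so
$$\sum_{j\in J}a_j\le u_{k+1}+\tau-u_k=a_k+X\le3X.$$
Using $a_j\le1$ and (5.4), we obtain
$$f(x_k)-G(u_{k+1}+\tau)\le A\sum_{j\in J}a_j^{2+\nu}\le A\min\{(3X)^{2+\nu},(3X)^2\}\le39AV(X).$$
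The values $f(x_j)$ decrease, and $a_{k+1}\le\min\{X,1\}$. Thus Lemma 4.2, (5.2) and (5.4) give
$$T_k-f(x_k)\le A\sum_{j=(k-N)_+}^{k-1}a_j^{2+\nu}\le AN8^{N+1}a_{k+1}^{2+\nu}\le2AN8^{N+1}V(X).$$
By the choice of $B$, we conclude that $f(z)>T_k$.

The ratio test therefore fails, and the line search returns $\alpha_k=\zeta^{j_k}$. This completes the induction. Finally, $\omega_k\ge\varepsilon$ by (5.1), and (5.5) yields $\alpha_k\le Aa_k^{2+\nu}/\varepsilon^2=O(\varepsilon^{2/(1+\nu)})$. □

### 5.3. Unbounded radii

The next example shows that even rare large radii can produce a noncritical accumulation point.

**Theorem 5.2.** *Let the prescribed radii satisfy $\Delta_k\ge\Delta_{\min}>0$ and $\sup_k\Delta_k=\infty$. Then there are a coercive $f\in C^\infty(\mathbb R^2)$ with bounded Lipschitz Hessian and a point $x_0$ such that Algorithm 1 generates a bounded sequence with a noncritical accumulation point.*

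*Proof.* Write points as $(w,u)$; all iterates will lie on the axis $w=0$. Put $\rho=\Delta_{\min}/2$, and choose $\vartheta\in(0,\rho/4)$ with $(\rho-\vartheta)/\zeta>\rho+2\vartheta$. Take a smooth function $p$, equal to $\|x\|^2$ outside a bounded set, such that:

- $p=\frac12w^2-w$ near $\{0\}\times[0,\vartheta]$;
- $p=0$ near $\{0\}\times[\rho,\rho+\vartheta]$;
- $p(0,u)\ge1$ for $u\ge\rho+2\vartheta$.

Choose pairwise disjoint closed discs $Y_j$ and $Z_j$, $j\ge1$, with centers $y_j$ and $z_j$ on the axis. The discs $Y_j$ lie in the first neighborhood, within $0<u<\vartheta$, and shrink to $(0,0)$. The discs $Z_j$ lie in the second neighborhood, within $\rho<u<\rho+\vartheta$, and shrink to $(0,\rho)$. For each disc, fix a smooth cutoff that is supported in it and equals one on its *core*, the concentric disc of half the radius.

We obtain $f$ by adding three families of functions to $p$. Each added function with index $j$ is required to have $C^j$-norm at most $2^{-j}$, so that the sum converges in every $C^r$-norm.

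First, choose sufficiently small levels $1=h_0'>h_1>h_1'>h_2>h_2'>\dots>0$. Add $h_j$ times the cutoff of $Z_j$, and $h_j'$ times the cutoff of $Y_j$.

Second, choose indices $k_j\ge k_{j-1}+2$, starting from $k_0=-1$. Let $\ell_j$ be the largest number $\|z_{j+1}-y_j\|\zeta^{-i}$, with $i$ an integer, not exceeding $\Delta_{k_j}$. Add the cutoff of $Y_j$ times the quadratic that vanishes at $y_j$ and produces there the derivatives (5.1) with $\varepsilon=1$, $\ell=\ell_j$ and $e=1$. Its coefficients are $O(1/\ell_j)$. Since the radii are unbounded, $k_j$ can be chosen so that the norm requirement holds and
$$\bar\alpha_j:=\|z_{j+1}-y_j\|/\ell_j\le(h_j'-h_{j+1})/2.$$

Third, put $x_{k_j}=y_j$. For $k_{j-1}<k<k_j$, let the $x_k$ be distinct axis points in the interior of the core of $Z_j$, the first of them being $z_j$. Take a smooth $\psi_j$ supported in that core such that, at these points,
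$$\psi_j(x_k)=\Delta_{\min}^2(k_j-k),\qquad\nabla\psi_j(x_k)=x_k-x_{k+1},\qquad\nabla^2\psi_j(x_k)=I.$$
Add $\tau_j\psi_j$, where $\tau_j>0$ is small enough for the norm requirement and for $\tau_j\Delta_{\min}^2k_j\le(h_{j-1}'-h_j)/2$.

The values $f(x_k)$ decrease and are less than one, so $T_k<1$ by Lemma 4.2. We verify that the algorithm generates $\{x_k\}$.

*Case 1: $x_k\in Z_j$.* The Newton step is $x_{k+1}-x_k$, and its length is less than $\Delta_{\min}$. The predicted decrease is at most $\tau_j\Delta_{\min}^2/2$, while $f$ decreases by at least $\tau_j\Delta_{\min}^2$. The iteration is successful.

*Case 2: $x_k=y_j$.* The step length $\bar\alpha_j<1$ leads to $z_{j+1}$ and lowers $f$ by at least $(h_j'-h_{j+1})/2\ge\bar\alpha_j$. Hence it satisfies (3.4). Every longer trial point has $u\ge(\rho-\vartheta)/\zeta$, where $f\ge1>T_k$, and is rejected.

Thus $(0,0)$ is an accumulation point, and $\nabla f(0,0)=(-1,0)^\top\ne0$. □

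### 5.4. Exact conditions and exponents

**Corollary 5.1.** *Suppose that Assumption 4.1 holds and that (3.1) is solved exactly. Below, "guaranteed" means valid for every infinite run on every problem of the stated class.*

(1) *For prescribed radii bounded above, Pareto criticality of all accumulation points is guaranteed for $C^2$ objectives if and only if $\sum_k\Delta_k=\infty$.*

(2) *For prescribed radii bounded away from zero, it is guaranteed if and only if $\sup_k\Delta_k<\infty$.*

(3) *For prescribed radii bounded away from zero, $\liminf_k\omega_k=0$ is guaranteed under Assumption 4.2 with exponent $\nu$ if and only if $\sum_k\Delta_k^{-q}=\infty$.*

(4) *Consider the problems satisfying Assumption 4.2 with exponent $\nu$ and with fixed, sufficiently large bounds on $L$ and $D$. Under (R1), reaching accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-2q})$ iterations and $\Theta(\varepsilon^{-2q}\log(1/\varepsilon))$ evaluations of $F$ in the worst case. Under (R2), it takes $\Theta(\varepsilon^{-2})$ iterations.*

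*Statements (1) and (2) remain true if the objectives are also required to satisfy Assumption 4.2.*

*Proof.* The sufficiency claims and the upper bounds are Theorem 4.1 and Corollary 4.1.

For necessity in (1), let $s=\sum_k\Delta_k<\infty$. Take a smooth $f$ with $f(x)=-x$ on $[-1,s+1]$ and $f(x)=x^2$ for large $|x|$. Starting from $x_0=0$, all steps $d_k=\Delta_k$ are successful, and the iterates converge to the noncritical point $s$.

Necessity in (2) is Theorem 5.2. Necessity in (3) is Theorem 5.1 with $K=\infty$ and $R_k=\Delta_k$.

For (R1), apply Theorem 5.1 with $R_k=\Delta_0$ and $K=\lceil\varepsilon^{-2q}\rceil$. Then $S$ is bounded independently of $\varepsilon$. The bound on $\alpha_k$ forces at least a constant multiple of $\log(1/\varepsilon)$ backtracking steps in each of these $K$ iterations.

For (R2), let $K=\lceil\varepsilon^{-2}\rceil$ and $x_k=(0,k\Delta_0)\in\mathbb R^2$. Start from
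$$\tfrac12w^2-\varepsilon w-\varepsilon^2\sum_{k<K}\chi(u/\Delta_0-k),$$
with $\chi$ as in the proof of Theorem 5.1. For $k<K$, add a quadratic vanishing at $x_k$, multiplied by a cutoff supported in $\mathbb B(x_k,\Delta_0/3)$, so that (5.1) holds at $x_k$ with $\ell=\Delta_0$ and $e=1$. These corrections are $O(\varepsilon)$ in the $C^3$-norm, so $L$ and $D$ stay bounded. Each Newton step leads from $x_k$ to $x_{k+1}$ and achieves its predicted decrease $\varepsilon^2$. Hence the first $K$ iterations are successful, the radius does not decrease, and $\omega_k\ge\varepsilon$ for $k<K$. □

## 6. CONCLUSION

With a joint backtracking test and weights bounded away from one, the algorithm of [19] has only Pareto critical accumulation points on every twice continuously differentiable problem. Its radius update can be replaced by any bounded nonsummable sequence. The radii do, however, determine its speed. For bounded $\nu$-Hölder Hessians and an objective bounded below, keeping the radius after a rejection gives the exact worst-case order $\varepsilon^{-2(2+\nu)/(1+\nu)}$, whereas contraction gives $\varepsilon^{-2}$. The third case of the published radius update should therefore be applied after the line search.

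Two questions remain open. We have not given necessary and sufficient conditions for radii that take both arbitrarily small and arbitrarily large values. Also, the slow examples depend on $\varepsilon$ and do not lie in a common bounded region, so smaller exponents may hold in fixed dimension when the level sets are uniformly bounded.
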